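# Least-Squares Approximation with Restricted Range: Almost Everywhere Convergence Strictly between Hölder Bounds

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $p_n$ solve the problem

$$\underset{\deg h\leqslant n}{\text{minimize}}\int (f-h)^2\,d\sigma\quad\text{subject to } v(t)\leqslant h(t)\leqslant u(t)\text{ for all } t \text{ in } A,$$

where $h$ is a trigonometric or an algebraic polynomial. Does $p_n(t)$ tend to $f(t)$? For the unconstrained trigonometric problem with Lebesgue measure, Carleson's theorem [7] says that it does for almost every $t$. With constraints, $p_n$ depends nonlinearly on $f$, and all its coefficients may change with $n$.

Levasseur and Lewis [13] characterized the solution in a fixed space by multipliers attached to the points of contact. The problem occurs in peak-constrained filter design [1] and in numerical methods that preserve positivity or bounds [2, 8]. We know of no earlier pointwise convergence theorem for the constrained approximations that applies to general square-integrable, or even continuous, functions.

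Our main result, Theorem 2, is such a theorem. *If $\sigma$ satisfies Szegő's condition, $v<u$ are Hölder continuous on the closed set $A$, and $f\in L^2(\sigma)$, then $p_n(t)\to f(t)$ at Lebesgue almost every $t$ at which $v(t)<f(t)<u(t)$ or $t\notin A$.* One bound may be absent. For example, the best nonnegative approximations of an almost everywhere positive $f$ converge to $f$ almost everywhere. We assert nothing at points where $f$ meets or crosses a bound.

The case $A=\varnothing$ contains Carleson's theorem, which is not used in the proof. Unconstrained expansions for generalized Jacobi weights with a Dini condition were treated by Badkov [3]; see [5] for the related theory in the Szegő class. The symmetry of the frequencies $-n,\dots,n$ matters: Denisov [9] showed that least-squares approximations from the span of $1,z,\dots,z^n$ can diverge everywhere on the circle, even for a continuous positive weight.

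The arrangement of frequencies by levels in Lemma 7 follows the ideas of Carleson [7] and Lacey and Thiele [12]. In place of orthogonality we use Poisson integrals of a Bregman distance [6], which are nonnegative because of the sign conditions of [13]. The weight is controlled by a form of the entropy function of Bessonov and Denisov [4].

## 2. THE CONVERGENCE THEOREM

We first fix the hypotheses and record the characterization of the solution. Seven lemmas then lead to the convergence theorem. Let $\mathbb T$ be the unit circle and $m$ its normalized Lebesgue measure. Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$, regarded as Laurent polynomials.

H₁: $A$ is a closed subset of $\mathbb T$.

H₂: $\sigma=wm+\sigma_s$ is a finite positive measure, with singular part $\sigma_s$, and $\int\log w\,dm>-\infty$.

H₃: $f$ is a real function in $L^2(\sigma)$.

H₄: $v<u$ are real functions on $A$ satisfying a Hölder condition of order $\alpha\in(0,1]$. We also allow $v\equiv-\infty$ or $u\equiv+\infty$.

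Let $f_*=\max(v,\min(f,u))$ on $A$ and $f_*=f$ elsewhere.

**THEOREM 1.** *Under* H₁–H₄, *the problem has a unique solution $p_n\in\mathcal T_n$ for all large $n$, and $p_n\to f_*$ in $L^2(\sigma)$. There is a finitely supported real measure $\mu_n$ on $A$, positive only where $p_n=v$ and negative only where $p_n=u$, such that*

$$\nu_n=(f-p_n)\sigma+\mu_n$$

*annihilates $\mathcal T_n$.*

*Proof.* The last assertion is the characterization of [13] in our setting, and the argument is standard. Some trigonometric polynomial lies strictly between the bounds. Subtracting it, we assume from now on that $v\leqslant-\gamma$ and $u\geqslant\gamma$, where $\gamma>0$. Existence and uniqueness follow by projection onto a closed convex set.

Extend $v,u$ continuously to $\mathbb T$, keeping these inequalities. Approximate $f_*$ by a continuous function, and truncate it between $v-k\operatorname{dist}(\cdot,A)$ and $u+k\operatorname{dist}(\cdot,A)$ with $k$ large. Multiply by a number slightly below 1 and apply Weierstrass's theorem. This shows that $f_*$ is a limit of feasible polynomials. Hence $\|p_n-f_*\|^2\leqslant\|f-p_n\|^2-\|f-f_*\|^2\to0$.

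Consider the functionals $h\mapsto h(t)$ at upper contact points and $h\mapsto-h(t)$ at lower ones. They form a compact set, and each is at least $\gamma$ at $p_n$, so they generate a closed convex cone. If $h\mapsto\int(f-p_n)h\,d\sigma$ were outside this cone, it would be positive at some $h\in\mathcal T_n$ at which all the generators are nonpositive. Then $h-\theta p_n$, for small $\theta>0$, would be a feasible direction of descent. ∎

The plan is to attach a positive harmonic function to each interval of degrees. These functions are additive up to the real part of an analytic function. We show that the analytic function stays near the real axis, so that it is unlikely to become large along a Brownian path.

For $|z|<1$ put $\rho(z)=1-|z|$. Let $P_z\lambda$ be the Poisson integral of a measure $\lambda$, let $\omega_z$ be harmonic measure, and put

$$\mathcal K\lambda(z)=\sum_{k\geqslant1}\hat\lambda(k)z^k=\int\frac{z}{t-z}\,d\lambda(t).$$

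The variable on $\mathbb T$ is $\zeta$, and $B(t,r)$ is a disc in the plane. Let $D$ be the outer function with $|D|^2=w$. We use the inequalities of Harnack and Kolmogorov in their conformally invariant forms (see [10]):

$$P_{z'}\lambda\leqslant C\Big(1+\frac{|z-z'|^2}{\rho(z)\rho(z')}\Big)P_z\lambda\qquad(\lambda\geqslant0),\tag{2.1}$$

$$\omega_z\big(|\mathcal K\lambda-\mathcal K\lambda(z)|>x\big)\leqslant \frac{CP_z|\lambda|}{x},\qquad \omega_z(|H|>x)\leqslant\frac{C|H(z)|}{x},\tag{2.2}$$

where $H$ is analytic and $\operatorname{Re}H\geqslant0$. By subharmonicity,

$$|z^np(z)D(z)|^2\leqslant P_z(p^2\sigma)\qquad(p\in\mathcal T_n).\tag{2.3}$$

For degrees $a\leqslant b\leqslant c$ define the following functions of $z$:

$$U_n=z^np_n,\quad V_n=\mathcal K(\zeta^{-n}\nu_n),\quad F_n=-4U_nV_n,\quad E_n=P_z((f-p_n)^2\sigma),$$

$$U_{ab}=U_b-z^{b-a}U_a,\quad V_{ab}=V_a-z^{b-a}V_b=\mathcal K(\zeta^{-a}(\nu_a-\nu_b)),\quad \Phi_{abc}=4U_{ab}V_{bc},$$

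$$\Delta_{ab}=P_z((p_b-p_a)^2\sigma),\qquad \Gamma_{ab}=\Delta_{ab}-2P_z((p_b-p_a)\mu_b).$$

Also put $E_\infty=P_z((f-f_*)^2\sigma)$. As Fourier series, $\nu_n=2\operatorname{Re}(\zeta^nV_n)$. Multiplying by $p\in\mathcal T_n$, or by $\zeta^{-n}$, and taking Poisson integrals gives

$$P_z(p\nu_n)=2\operatorname{Re}(z^npV_n),\qquad |V_n(z)|\leqslant2P_z|\nu_n|\ \text{ if } n\rho(z)\geqslant1.\tag{2.4}$$

The signs in Theorem 1 imply $(p_n-p_k)\mu_n\leqslant0$ for all $n,k$. Expanding the squares, we find

$$\Delta_{ab}\leqslant\Gamma_{ab}=E_a-E_b-4\operatorname{Re}(U_{ab}V_b),\tag{2.5}$$

$$\Gamma_{ab}+\Gamma_{bc}=\Gamma_{ac}-\operatorname{Re}\Phi_{abc}.\tag{2.6}$$

Since $\Phi_{abc}(0)=0$, the function $\operatorname{Re}\Phi_{abc}$ is the Poisson integral of a measure of variation at most $2\Gamma_{ac}(0)$. Thus

$$|\Phi_{abc}(z)|\leqslant C\,\Gamma_{ac}(0)/\rho(z).\tag{2.7}$$

Finally, for $a\leqslant a'\leqslant b\leqslant c'\leqslant c$,

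$$U_{ab}=U_{a'b}+z^{b-a'}U_{aa'},\qquad V_{bc}=V_{bc'}+z^{c'-b}V_{c'c}.\tag{2.8}$$

**LEMMA 1.** *If $p\in\mathcal T_n$, $t\in\mathbb T$, $0<r\leqslant1/100$ and $z=(1-r)t$, then on $B(t,10r)$*

$$\log|p|\leqslant C\big(nr+P_z(p^2\sigma)+P_z|\log w|\big).$$

*Proof.* For $|x|<1$ we have $\log|p(x)|\leqslant n\log(1/|x|)+P_x\log^+|p|$, and $|p(1/\bar x)|=|p(x)|$. The area mean of the Poisson kernel $P_x$ over the part of $B(t,20r)$ in the unit disc is at most $CP_z$. Now use the sub-mean value property and $\log^+|p|\leqslant p^2w+|\log w|$. ∎

Fix $M\geqslant2$. Through Lemma 4, constants depend only on $M,v,u$. For real $f_0$, let $Z(f_0)$ be the set of points of $\mathbb T$ within $1/M$ of some $t\in A$ at which $v(t)\geqslant f_0-1/M$ or $u(t)\leqslant f_0+1/M$. Put

$$\Theta(z)=E_\infty(z)+\inf P_z\Big(|\sigma-w_0m|+|\log(w/w_0)|m+(f-f_0)^2\sigma+1_{Z(f_0)}m\Big),$$

the infimum being over $1/M\leqslant w_0\leqslant M$ and $|f_0|\leqslant M$. This function obeys Harnack's inequality. Let $\Lambda=1+\log^+(16M/\gamma)$. We call $z$ *$\eta$-regular for $N$* if

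$$\Theta(z)<\eta,\qquad N\rho(z)\geqslant\Lambda,\qquad E_n(z)<\eta\quad(N\leqslant n\leqslant2N).$$

At such a point we fix $w_0,f_0$ witnessing the first inequality. In the remaining lemmas all degrees lie in $[N,2N]$.

**LEMMA 2.** *If $\eta$ is small and $z$ is $\eta$-regular for $N$, then $P_z\sigma-|D(z)|^2\leqslant C\eta$, and at $z$*

$$P_z\sigma+P_z|\log w|+E_n+|U_n|+|V_n|+P_z|\mu_n|+P_z|\nu_n|+\Gamma_{ab}\leqslant C.\tag{2.9}$$

*Proof.* We have $P_z\sigma\leqslant w_0+\eta$ and $|D(z)|^2\geqslant w_0e^{-\eta}$. By (2.3) applied to $p_n-f_0$, we get $|U_n|\leqslant Me^{-\Lambda}+C\sqrt\eta\leqslant\gamma/8$. Hence by (2.4)

$$\gamma P_z|\mu_n|\leqslant-P_z(p_n\mu_n)=P_z(p_n(f-p_n)\sigma)-2\operatorname{Re}(U_nV_n)\leqslant C+\tfrac\gamma2P_z|\mu_n|.$$

The other bounds follow from (2.4) and (2.5). ∎

The next lemma controls the multipliers. The contact points may be numerous, but locally they lie in a lemniscate of low degree.

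**LEMMA 3.** (Contact points). *For each $\delta>0$ there are $\eta,s_*>0$ with the following property. Suppose that $z$ is $\eta$-regular for $N$ and*

$$1/N\leqslant s\leqslant s_*,\qquad N\rho(z)\geqslant\log^2(1/s).\tag{2.10}$$

*Let $R$ differ from $\mathcal K(\zeta^{-a}(\mu_a-\mu_b))$ by a constant. Then there is a function $R'$ on $\mathbb T$, nonzero almost everywhere, such that*

(a) $\omega_z(|R-R'|>s)\leqslant\delta$,

(b) $\big|\omega_z(\zeta^aR'/|R'|\in O)-m(O)\big|\leqslant\delta$ *for every arc $O$.*

*Proof.* It suffices to obtain $C\delta$ in place of $\delta$, for small $\delta$. We take $\eta$ small and then $s_*$ small. Put $L=\log(1/s)$. Divide $\mathbb T$ into arcs $I$ with centers $\zeta_I$ and common length $\ell\in[L/(\delta N),2L/(\delta N)]$. By (2.10), the ratio of any two values of the density of $\omega_z$ on one arc is at most $1+\delta$.

For $\lambda\geqslant0$ we have $\sum_I\omega_z(I)P_{(1-\ell)\zeta_I}\lambda\leqslant CP_z\lambda$. Apply this to the measure defining $\Theta(z)$, to $(f-p_a)^2\sigma$, to $(f-p_b)^2\sigma$, and to $|\mu_a|+|\mu_b|$. Outside a family of arcs of total harmonic measure $C\delta$, each of their Poisson integrals at $(1-\ell)\zeta_I$ is at most $1/\delta$ times its value at $z$. Put $R'=1$ on the exceptional arcs, and fix one of the others.

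*The lemniscate.* Let $p$ be $p_a$ or $p_b$, and put $g=(p-f_0)^2\sigma+|\log(w/w_0)|m$. Let $X$ be the closed set of $t\in\mathbb T$ such that $P_{(1-r)t}\,g\leqslant(20M^3)^{-1}$ for $0<r\leqslant\ell$. By (2.3), $|p-f_0|\leqslant1/(2M)$ on $X$. The part of $g$ outside $B(\zeta_I,20\ell)$ contributes only $O(\eta/\delta)$ to these integrals when $t\in B(\zeta_I,10\ell)$. The maximal theorem, applied to the other part, shows that $(\mathbb T\setminus X)\cap B(\zeta_I,10\ell)$ has length at most $C\eta\ell/\delta$.

Suppose that $p$ has a lower contact point $t_0$ in $B(\zeta_I,4\ell)$. The set $Z(f_0)$ has small harmonic measure at $(1-\ell)\zeta_I$, and $\ell\leqslant2Ls/\delta$ is small. Therefore $v(t_0)<f_0-1/M$. Thus $q=p-v(t_0)$ satisfies $|q|\geqslant1/(2M)$ on $X$. By H₄, $|q|\leqslant s^{\alpha/2}$ at every lower contact point in $B(\zeta_I,4\ell)$.

Consider the components of $\mathbb T\setminus X$ containing such points. Let $r_i$ be their lengths, and let $t_i\in X$ be an endpoint of the $i$th. Lemma 1 with $r=1/N$ and Cauchy's estimate give $r_i\geqslant1/(CN)$. Lemma 1 with $r=r_i$ then gives $|q|\leqslant e^{CNr_i}$ on $B(t_i,10r_i)$. By Jensen's formula, $q$ has at most $CNr_i$ zeros $x_j$ in $B(t_i,2r_i)$.

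The quotient of $q$ by $\prod_j((\zeta-x_j)/r_i)$ has no zeros in that disc. Its modulus is at most $e^{CNr_i}$ there, and at least $e^{-CNr_i}$ at the center. By Harnack's inequality,

$$\prod_j\frac{|\zeta-x_j|}{\ell}\leqslant\prod_j\frac{|\zeta-x_j|}{r_i}\leqslant e^{CNr_i}|q(\zeta)|\qquad\text{on }B(t_i,r_i).$$

Treat the upper contacts likewise. Let $Q$ be the product of all the factors $(\zeta-x_j)/\ell$ obtained from both bounds and both polynomials. Each factor is bounded on $B(\zeta_I,4\ell)$, and $N\sum r_i\leqslant C\eta L/\delta^2$. The mean of $\log^-|Q|$ over $I$ is at most $C\deg Q$. Put $k=\lceil8/\alpha\rceil$. For small $\eta$ we conclude that

(i) $k\deg Q\leqslant L$,

(ii) $|Q|\leqslant s^{\alpha/3}$ at all contact points in $B(\zeta_I,4\ell)$,

(iii) $|Q|\geqslant s^{\alpha/12}$ on $I$, outside a set of length $\delta\ell$.

*Rational approximation.* Write $\zeta^{-a}(\mu_a-\mu_b)=\lambda'+\lambda''$, where $\lambda'$ is the part in $B(\zeta_I,4\ell)$. The oscillation of $\mathcal K\lambda''$ on $B(\zeta_I,2\ell)$ is at most $C/\delta$. Hence its Taylor polynomial of degree $\lceil2L\rceil$ approximates it on $I$ within $Cs^2/\delta$. Also

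$$\mathcal K\lambda'(\zeta)=\frac{\zeta}{Q(\zeta)^k}\int\frac{Q(\zeta)^k-Q(t)^k}{t-\zeta}\,d\lambda'(t)+\frac{\mathcal K(Q^k\lambda')(\zeta)}{Q(\zeta)^k}.$$

The first term is rational of degree at most $L$. Since $\|\lambda'\|\leqslant C\ell/\delta$, (ii), (iii) and Kolmogorov's inequality bound the second by $s^2/\delta^2$ on $I$, outside length $C\delta\ell$. So there is a rational function $R'\not\equiv0$, of degree at most $4L$, with $|R-R'|\leqslant s$ outside that set. This gives (a).

*Distribution.* Cut $I$ at the zeros and poles of $R'$. On the resulting $O(L)$ arcs, $\phi(\theta)=\arg R'(e^{i\theta})$ has total variation $O(L)$, since each linear factor contributes at most $2\pi$. The function $\psi(\theta)=1_O(e^{i\theta})-m(O)$ has a bounded primitive. Hence $\int_I\psi(a\theta+\phi)(a+\phi')\,d\theta=O(L)$. It follows that $\int_I\psi(a\theta+\phi)\,d\theta=O(L/N)=O(\delta\ell)$. Summing over $I$ gives (b). ∎

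Put $\varepsilon=10^{-4}$.

**LEMMA 4.** (Small angle). *There are $\eta_*,s_*>0$ such that the following hold at $z$ whenever $z$ is $\eta_*$-regular for $N$ and* (2.10) *is satisfied.*

(a) $|V_{bc}|\leqslant C(\Delta_{bc}+s^2)^{1/4}$.

(b) $|\operatorname{Im}\Phi_{abc}|\leqslant-\varepsilon\operatorname{Re}\Phi_{abc}+C(\Gamma_{ac}+s)$, *and consequently* $|\Phi_{abc}|\leqslant C(\Gamma_{ab}+\Gamma_{bc}+\Gamma_{ac}+s)$.

(c) *Suppose $(b-a)\rho(z)\leqslant\eta_*$. Let $H$ be analytic in the unit disc, with $\operatorname{Re}H\geqslant0$ and $\Delta_{ab}(z)\leqslant\operatorname{Re}H(z)+s$. Suppose that for some function $0\leqslant\chi\leqslant1$,*

$$\omega_z\big(|H-2\chi(p_b-p_a)\zeta^aV_{ab}|>s\big)\leqslant\eta_*.$$

*Then $|\operatorname{Im}H(z)|\leqslant\varepsilon\operatorname{Re}H(z)+Cs$.*

*Proof.* Take $\delta$ small, and take $\eta_*\leqslant\delta^{10}$ and $s_*$ from Lemma 3. "Mostly" will mean outside a set of $\omega_z$-measure $O(\delta)$.

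(a) Put $\kappa=\Delta_{bc}(z)^{1/2}+s$. Since $\nu_b-\nu_c=(p_c-p_b)\sigma+\mu_b-\mu_c$, Lemma 3 and (2.2) give $|V_{bc}-R'|\leqslant C\kappa/\delta$ mostly. Almost everywhere $2\operatorname{Re}(\zeta^bV_{bc})=w(p_c-p_b)$, which is mostly $O(\kappa/\delta)$. By Lemma 3(b), mostly $|\operatorname{Re}(\zeta^bR')|\geqslant\delta|R'|$. Thus $|V_{bc}|\leqslant C\kappa/\delta^2$ on a set of harmonic measure at least $1/2$. By (2.2) and (2.9), $\int\log^+|V_{bc}|\,d\omega_z\leqslant C$. Now use $\log|V_{bc}(z)|\leqslant\int\log|V_{bc}|\,d\omega_z$.

(b), (c) Write $d=p_b-p_a$. In case (c) put $n=a$ and $W=V_{ab}$. In case (b) put $n=b$, $W=V_{bc}$ and $H=H_0-\Phi_{abc}$, where $H_0$ is analytic, $\operatorname{Re}H_0=\Gamma_{ac}$ and $\operatorname{Im}H_0(z)=0$. Then $\operatorname{Re}H=\Gamma_{ab}+\Gamma_{bc}$.

Let $\kappa^2=|H(z)|$. We may assume that $s\leqslant\delta^{10}\kappa^2$, and in case (b) that $\Gamma_{ac}(z)\leqslant\delta^{10}\kappa^2$, since otherwise the conclusion is immediate. Then $\Delta_{ab}(z)\leqslant2\kappa^2$ and $s\leqslant\sqrt s\leqslant\delta^5\kappa$.

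Put $h=b-n$. Because $\mathcal K(\zeta^{-b}d\,\bar Dm)=0$,

$$\mathcal K(\zeta^{-n}d\cdot\sigma)=\mathcal K\Big(\zeta^{-b}d\cdot\big[(\zeta^hD-z^hD(z))\bar Dm+\zeta^h\sigma_s\big]\Big).$$

By the Cauchy–Schwarz inequality and Lemma 2, the variation of the measure on the right has Poisson integral at $z$ at most

$$\Delta_{ab}(z)^{1/2}\big(P_z\sigma-|z|^{2h}|D(z)|^2\big)^{1/2}\leqslant C\delta^5\kappa.$$

In case (b) write $p_c-p_b=(p_c-p_a)-d$, and note that $P_z(|p_c-p_a|\sigma)\leqslant C\delta^5\kappa$. In both cases (2.2) and Lemma 3 now give $|W-R'|\leqslant C\delta^4\kappa$ mostly.

Mostly we also have $|d|\leqslant\kappa/\delta$, and $|H|\geqslant\delta\kappa^2$ by (2.2) applied to $1/H$. Moreover, mostly

$$H=\chi_1d\,\zeta^nW+O(\delta^9\kappa^2),$$

where $\chi_1=-4$ in case (b) and $\chi_1=2\chi$ in case (c). Hence mostly $|W|\geqslant\delta^2\kappa/C$ and, since $\chi_1d$ is real,

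$$\arg H\equiv\arg(\zeta^nR')+O(\delta)\pmod\pi.$$

The harmonic function $\arg H$ takes values in $[-\pi/2,\pi/2]$. By Lemma 3(b), its boundary values are uniformly distributed there, up to an error $O(\delta)$. So $\arg H(z)=\int\arg H\,d\omega_z=O(\delta)$. This proves both assertions for small $\delta$. ∎

We next construct a domain on which these estimates apply. Choose in turn a small $\eta>0$, a small dyadic number $\rho_*$, a small $s_0>0$, and a large power of two $N_0\geqslant1/s_0$. Each may depend on the preceding ones. Constants $C$ may now depend on $f,\sigma,\eta,\rho_*$, but not on $s_0,N_0,N$. We write $C_M$ for constants of the earlier kind. Put

$$S=\sum_{N=N_0,\,2N_0,\,4N_0,\dots}(\Gamma_{N,2N}+\Gamma_{N,4N}).$$

By (2.5), $S(0)\leqslant3(E_{N_0}(0)-E_\infty(0))$, which tends to zero as $N_0\to\infty$.

For a dyadic arc $I$ with center $\zeta_I$ and $m(I)\leqslant\rho_*$, let $z_I=(1-m(I))\zeta_I$. Call $I$ *bad* if one of the following holds:

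(B1) $\Theta(z_I)\geqslant\eta^2$,

(B2) $S(z_I)\geqslant s_0^2$,

(B3) $E_n(z_I)\geqslant\eta$ for some $n\geqslant\max(N_0,1/m(I))$.

Let $\Omega$ be the unit disc minus the boxes $\{z:z/|z|\in\bar I,\ \rho(z)\leqslant m(I)\}$ over the maximal bad arcs. It is star-shaped about $0$. Every $z\in\Omega$ with $\rho(z)\leqslant\rho_*$ is within a bounded hyperbolic distance of some $z_I$, where $I$ is not bad and $m(I)\geqslant\rho(z)$.

Let $N\geqslant N_0$ be a power of two. Call $z$ *admissible* if $N\rho(z)\geqslant2\Lambda$ and $|z-z'|\leqslant\rho(z')/10$ for some $z'\in\Omega$. By Harnack's inequality, an admissible point is either $\eta_*$-regular or *central*, meaning that $\rho(z)\geqslant\rho_*/2$. At central admissible points (2.9) still holds, because $\gamma\|\mu_n\|\leqslant\int p_n(f-p_n)\,d\sigma\leqslant C$. There (2.7) gives $|\Phi_{abc}|\leqslant C\Gamma_{ac}$.

Thus (2.9) holds at every admissible point, and so does Lemma 4(b), subject to (2.10). By the choice of $s_0$ and $N_0$, we also have $S\leqslant s_0$ at every admissible point.

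**LEMMA 5.** (Cutting points). *Let $z\in\Omega$, and let $Y$ exceed a suitable constant. Every subinterval of $[N,2N]$ of length $Y/\rho(z)$ contains an integer $b$ with $\operatorname{Re}F_b(z)\leqslant C(\log Y)/Y$.*

*Proof.* Let $G$ be the average of $F_b$ over the integers in the middle third of the interval. For $x$ within a fixed hyperbolic distance of the segment $[0,z]$, put

$$Y_x=Y\rho(x)/\rho(z),\qquad e(x)=(\log Y_x)/Y_x,\qquad h=\lceil(\log Y_x)/\rho(x)\rceil.$$

Wherever (2.9) holds, we have $\Phi_{b-h,b,b+h}=-F_b+O(1/Y_x)$ and

$$\Gamma_{b-h,b}+\Gamma_{b,b+h}+\Gamma_{b-h,b+h}=2E_{b-h}-2E_{b+h}+\operatorname{Re}(F_b+2F_{b+h})+O(1/Y_x).$$

The average of the right side is $3\operatorname{Re}G+O(e(x))$. At $\eta_*$-regular points, Lemma 4(b) with $s=1/Y_x$ therefore gives

$$|G|\leqslant C_M(\operatorname{Re}G+C_Me(x)).\tag{2.11}$$

At central points, (2.7) and the telescoping of $\Gamma_{b-h,b+h}(0)=E_{b-h}(0)-E_{b+h}(0)$ give $|G|\leqslant Ce(x)$. This settles the case $\rho(z)\geqslant\rho_*$.

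Choose $\beta\in(0,1)$ with $\cos(\beta\pi/2)<1/(C_M+1)$, for the constant in (2.11). Let $x\in[0,z]$ with $\rho(x)\leqslant\rho_*$. If $\eta$ is small, the disc about $x$ of pseudo-hyperbolic radius $\tau=\sqrt\beta$ consists of $\eta_*$-regular points. On it, $g=G+Ce(x)$ satisfies $|\arg g|\leqslant\beta\pi/2$. Schwarz's lemma for $g^{1/\beta}$ yields

$$(1-|x|^2)|G'(x)|\leqslant2\tau\big(|G(x)|+Ce(x)\big).$$

Integrate along the radius, starting where $\rho(x)=\rho_*$. With $r_*=\rho_*/\rho(z)$, Gronwall's inequality gives

$$|G(z)|\leqslant Cr_*^\tau\frac{\log(Yr_*)}{Yr_*}+C\int_1^{r_*}r^{\tau-1}\frac{\log(Yr)}{Yr}\,dr\leqslant C\frac{\log Y}{Y},$$

since $\tau<1$. ∎

**LEMMA 6.** (Nearby degrees). *Let $y\in\Omega$ be admissible and $1/N\leqslant s\leqslant s_0$. Suppose that $h=b-a\geqslant1$ and $h\rho(y)\leqslant s^2$, and put $t=y/|y|$. There is an analytic function $H$ in the unit disc such that*

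$$\Delta_{ab}\leqslant\operatorname{Re}H+s,\qquad|H|\leqslant C\Delta_{ab}^{1/2}+s,\qquad|\operatorname{Im}H|\leqslant\varepsilon\operatorname{Re}H+Cs$$

*at every admissible $z$ with $h|z-t|\leqslant s^2$ and $N\rho(z)\geqslant\log^2(1/s)$.*

*Proof.* Rotate so that $t=1$. Put $r=1/(2h)$ and $G=z^{-h}U_{ab}V_{ab}$. The point $1-r$ is admissible. On the circle $x=(1-r)e^{i\theta}$, $|\theta|\leqslant\pi$, the bounds (2.1), (2.3), (2.4) and (2.9) give $|G(x)|\leqslant\exp(C+Ch^2\theta^2)$. Let

$$\chi(z)=\exp\big(C_0h^2(z+z^{-1}-2)\big),$$

with $C_0$ so large that $|\chi G|\leqslant Ce^{-h^2\theta^2}$ on that circle. On $\mathbb T$ we have $0<\chi\leqslant1$.

Let $Q$ be the part of the Laurent series of $\chi G$ with nonpositive powers. By Cauchy's formula, $|Q|\leqslant C$ for $|z|\geqslant1-r/2$. Put $Q^\#(z)=\overline{Q(1/\bar z)}$ and

$$H=2\chi G+2(Q^\#-Q)-2(Q^\#-Q)(1).$$

This function is analytic in the unit disc, and

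$$|H-2\chi G|\leqslant Ch|z-1|\qquad(|z-1|\leqslant r/4).\tag{2.12}$$

With $d=p_b-p_a$, comparison of Fourier coefficients and the signs of the multipliers give

$$\operatorname{Re}H=P_z\big(\chi d\cdot(\nu_a-\nu_b)\big)\geqslant P_z(\chi d^2\sigma).$$

Since $1-\chi(\zeta)\leqslant Ch^2|z-1|^2+C\min(1,h^2|\zeta-z|^2)$, at the points in question

$$P_z((1-\chi)d^2\sigma)\leqslant Cs^4\Delta_{ab}(z)+Ch\rho(z)\Delta_{ab}(1-r)\leqslant s.$$

This proves the first inequality. The second follows from (2.12), (2.3) and (2.9).

For the third, note that $z$ is not central, since $\rho(z)\leqslant s^2$. On $\mathbb T$ we have $G=d\,\zeta^aV_{ab}$, and (2.12) gives $\omega_z(|H-2\chi G|>s)\leqslant Cs$. So Lemma 4(c) applies. ∎

Run Brownian motion from $z_0=0$. Having reached $z_j$, let $z_{j+1}$ be the point at which it next leaves $B(z_j,\rho(z_j)/10)$. Harmonic functions of $z_j$ are martingales. We use the standard estimate that, given the path up to a stopping time $j$, the probability that $|z_i-z_j|>R\rho(z_j)$ for some $i>j$ is at most $C/R$.

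Let $J\leqslant\infty$ be the first index with $z_J\notin\Omega$, and put $y_j=(1-2\Lambda/N)z_j$. These points are admissible for $j\leqslant J$.

**LEMMA 7.** (One block of degrees). *Let $e_N=\Gamma_{N,2N}(0)$. Outside an event of probability at most $C(e_N+1/N)$,*

$$\Delta_{Nn}(y_j)\leqslant4s_0^{1/5}\qquad\text{for all }N\leqslant n\leqslant2N\text{ and all }j<J.$$

*Proof.* Put $s_k=s_0^{20^k}$, and let $k_*$ be the last index with $s_k\geqslant1/N$. For the *levels* $0\leqslant k\leqslant k_*$ put

$$L_k=\log^2(1/s_k),\qquad y_j^k=(1-L_k/N)y_j,\qquad\ell_{kj}=s_k^{-3}/\rho(y_j).$$

For $j\leqslant J$, the point $y_j^k$ is admissible and satisfies (2.10) with $s=s_k$. The values of a positive harmonic function at $y_j$ and $y_j^k$ differ by a factor at most $CL_k$. When the level and time are clear we write $s,L,\ell$.

*Step 1: Gaps.* At each level and each time $j<J$ we keep a family of disjoint open intervals with integer endpoints, called *gaps*. Before time $0$ the only gap is $(N,2N)$.

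A *window* for an integer $n$ in a gap $(a,b)$ is a pair of integers $a\leqslant a'<n<b'\leqslant b$, each of which is either an endpoint of the gap or at distance at least $\ell$ from $n$. It is *light* if $\Gamma_{a'b'}(y_j)\leqslant s$.

At level $0$ the gap never changes, and it is a light window for all its integers. At time $j$ we perform the following operations for $k=1,\dots,k_*$ in turn.

(A) Remove from the gaps every interval just removed at level $k-1$.

(B) Suppose an integer $n$ in a gap $(a,b)$ has no light window. If $n-a\leqslant3\ell$, let $a'=a$. Otherwise use Lemma 5 to choose $a'\in[n-2\ell,n-\ell]$ with $\operatorname{Re}F_{a'}(y_j)\leqslant s^2$. Choose $b'$ symmetrically, and remove $[a',b']$. Repeat while possible.

(C) Remove the closure of each gap of length at most $2\ell$, unless it is $(N,2N)$.

All choices are made by a fixed rule. The gaps "at time $j$" are those left afterwards. Every integer in them has a light window, and each gap lies in a gap of the preceding level.

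Let $n_k$ be the total number of removals at level $k$. Between operations, the sum of $\Gamma_{ab}(y_j)$ over the gaps evolves as a nonnegative martingale. Its initial value is $e_N$. A removal (A) increases it by at most $C$, by (2.9), and (C) does not increase it. For (B), two applications of (2.6) give

$$\Gamma_{aa'}+\Gamma_{b'b}=\Gamma_{ab}-\Gamma_{a'b'}-\operatorname{Re}(\Phi_{aa'b}+\Phi_{a'b'b})\leqslant\Gamma_{ab}-s/2.$$

Indeed $\Gamma_{a'b'}>s$, and each $\Phi$ either vanishes or differs from $-F_{a'}$, respectively $-F_{b'}$, by $O(e^{-1/s})$. There are at most twice as many removals (C) as removals (A) and (B). Therefore $\mathbb En_k\leqslant Cs_k^{-1}(e_N+\mathbb En_{k-1})$, and by induction

$$\mathbb En_k\leqslant e_Ns_k^{-2}.\tag{2.13}$$

We discard the event that $n_k>s_k^{-3}$ for some $k$. We also discard the event that $|z_i-z_j|>s_k^{-3}\rho(z_j)$ for some $k$, some time $j$ of a level-$k$ removal, and some $i>j$. By (2.13) these have total probability at most $Ce_N\sum s_k$.

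*Step 2: Representatives.* Let $T_k(n)$ be the first time $j<J$ at which an interval removed at level $k$ at that time lies within $\ell_{kj}$ of $n$. Put $T_k(n)=\infty$ if there is no such time, and put $T_{k_*+1}(n)=0$. Then $T_0=\infty$, and $T_{k+1}\leqslant T_k$ by (A).

Let $\mathcal L_{k_*+1}$ consist of all integers in $(N,2N)$. For $k=k_*,\dots,1$, divide the $n\in\mathcal L_{k+1}$ with $T_k(n)<\infty$ into groups. Two integers belong to the same group if they have the same value $j$ of $T_k$, lie in the same level-$k$ gap at time $j-1$, and lie in the same half-open cell of the grid of mesh $s_k^6/\rho(y_j)$. The least member of a group is its *representative*, and $\mathcal L_k$ is the set of representatives. The event $\{n\in\mathcal L_k,\ T_k(n)=j\}$ is determined at time $j$.

Removed intervals have length at most $6\ell$, and by (C) a cell meets at most two gaps of time $j-1$. Hence $|\mathcal L_k|\leqslant Cs_k^{-9}n_k$. Together with (2.13) and $N\leqslant s_{k_*}^{-20}$, this gives

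$$\mathbb E|\mathcal L_{k+1}|\leqslant C(e_N+1/N)s_k^{-220}\qquad(0\leqslant k\leqslant k_*).\tag{2.14}$$

*Step 3: A martingale estimate.* Let $X_j$ be an adapted process between two stopping times. Suppose that at each step $X_{j-1}=\psi(z_{j-1})$ and $X_j=\psi(z_j)$, where $\psi$ is known at time $j-1$. Suppose that $\psi$ is analytic and satisfies $|\operatorname{Im}\psi|\leqslant\varepsilon(\operatorname{Re}\psi+\theta)$ on the closed disc of that step.

As in M. Riesz's treatment of conjugate functions, we take a power. Since $|\arg(X_j+\theta)|\leqslant10^{-4}$, the martingale $\operatorname{Re}(X_j+\theta)^{10^4}$ is at least $\frac12|X_j+\theta|^{10^4}$. If initially $|X|\leqslant\theta$, then, conditionally on the past,

$$\Pr(\sup|X_j|>x)\leqslant C(\theta/x)^{10^4}.\tag{2.15}$$

*Step 4: Degrees that remain in a gap.* For $j\leqslant\min(T_k(n),J)$ put

$$\varphi_j^k(n)=\Phi_{anb}(y_j^k),$$

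where $(a,b)$ is the level-$k$ gap containing $n$ at time $j-1$. Thus $\varphi_0^k=0$. Let $j\geqslant1$, and let $(a',b')$ be a light window for $n$ at time $j-1$. By (2.8) and Harnack's inequality,

$$\Phi_{anb}=\Phi_{a'nb'}+O(e^{-1/s}),\qquad\Gamma_{a'b'}\leqslant CLs\tag{2.16}$$

throughout the disc of the step from $y_{j-1}^k$ to $y_j^k$. The same is true if the window belongs to another integer of the gap within $\ell/2$ of $n$. We draw two consequences from the inequality

$$|\varphi_j^k(n)|\leqslant2s_k^{1/4}.\tag{2.17}$$

First, by (2.6) and (2.16), for any of these windows it implies

$$\Gamma_{a'n}(y_j)+\Gamma_{nb'}(y_j)\leqslant s_k^{1/5}.\tag{2.18}$$

Second, it implies

$$|\varphi_j^l(n)|\leqslant Cs_l^{1/2}\qquad(0\leqslant l<k).\tag{2.19}$$

If $y_j^l$ is central, this follows from (2.16) at level $l$ and $|\Phi_{a'nb'}|\leqslant C\Gamma_{a'b'}$. Otherwise take a light window $(a',b')$ for $n$ at level $k$, and let $(a_1,b_1)$ be the level-$l$ gap. By (2.18), $\Gamma_{a'n}+\Gamma_{nb'}\leqslant s_l^2$ at $y_j^l$. There are three cases at that point.

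- If $n-a'\geqslant\ell_{k,j-1}$, then $U_{a_1n}=O(s_l)$ by (2.8) and (2.3).
- If $b'-n\geqslant\ell_{k,j-1}$, then $V_{nb_1}=O(s_l^{1/2})$ by (2.8) and Lemma 4(a).
- Otherwise $(a',b')$ is a gap of length less than $2\ell_{k,j-1}$. By (C) it equals $(N,2N)=(a_1,b_1)$, and Lemma 4(b) gives $\varphi_j^l(n)=O(s_l)$.

With (2.9), this proves (2.19).

Now let $n\in\mathcal L_{k+1}$, and suppose that $|\varphi_j^k(n)|\leqslant s^{2/5}$ at $j=T_{k+1}(n)$. When its gap changes at a time $j<T_k(n)$, any new endpoint is farther than $\ell$ from $n$. By (2.8), the value $\Phi_{anb}(y_j^k)$ then jumps by $O(e^{-1/s})$.

Let $X_j$ be $-\varphi_j^k(n)$ plus the sum of these jumps at times from $T_{k+1}(n)$ to $j-1$. Stop at $T_k(n)$, at $J$, or when the number of level-$k$ removals exceeds $s^{-3}$. The sum of the jumps has modulus at most $s$. By (2.16) and Lemma 4(b), Step 3 applies with $\theta=s^{2/5}$. Taking $x=s^{1/4}$, we see that (2.17) holds up to the stopping time, except with conditional probability $Cs^{1500}$.

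By (2.14), all these exceptions together have probability at most $C(e_N+1/N)$. We discard them. The assumed initial bound holds for $k=k_*$, and (2.19) supplies it successively for smaller $k$. Therefore (2.17) holds whenever

$$n\in\mathcal L_{k+1},\qquad T_{k+1}(n)\leqslant j\leqslant T_k(n),\qquad j<J.$$

*Step 5: Degrees that follow a representative.* Let $n\in\mathcal L_{k+1}$ have $T_k(n)=j<\infty$, with representative $n^*<n$. Then $1\leqslant n-n^*\leqslant s^6/\rho(y_j)$, so $j\geqslant1$. Apply (2.18) to $n$ and $n^*$ with a common window. The triangle inequality gives $\Delta_{n^*n}(y_j)\leqslant4s^{1/5}$.

Whenever this last inequality holds, take $H$ from Lemma 6 with $y=y_j$. Then $|H(y_j^k)|\leqslant s^{1/12}$. Consider $X_i=H(y_i^k)$ for $i\geqslant j$, stopped at $J$ or when $|z_i-z_j|>s^{-3}\rho(z_j)$. On the discs of its steps we have $(n-n^*)\big|z-y_j/|y_j|\big|\leqslant Cs^3$, so Lemma 6 applies.

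Use (2.15) with $\theta=s^{1/12}$ and $x=s^{1/24}$. The exception has conditional probability at most $Cs^{400}$. By (2.14), we may discard all such exceptions at a cost $C(e_N+1/N)$. On the remaining event, Lemma 6 and Harnack's inequality give

$$\Delta_{n^*n}(y_i)\leqslant s_k^{1/30}\qquad(T_k(n)\leqslant i<J).\tag{2.20}$$

*Step 6: Conclusion.* The cases $j=0$, $n=N$ and $n=2N$ follow from $\Gamma_{N,2N}\leqslant s_0$ and (2.6). Otherwise start with $k=k_*$. As long as $T_k(n)\leqslant j$, replace $n$ by its representative and lower $k$ by one. We end with an integer $n'\in\mathcal L_{k+1}$ such that $T_{k+1}(n')\leqslant j<T_k(n')$.

By (2.17) and (2.19), $|\varphi_j^0(n')|\leqslant2s_0^{1/4}$. Then (2.18) at level $0$ gives $\Delta_{Nn'}(y_j)\leqslant s_0^{1/5}$. By (2.20), the original $n$ satisfies

$$\Delta_{Nn}(y_j)^{1/2}\leqslant s_0^{1/10}+\sum_{k\geqslant1}s_k^{1/60}\leqslant2s_0^{1/10}.\qquad∎$$

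To return to Lebesgue measure we need Lavrentiev's theorem (see [11]). A Jordan curve is *chord-arc with constant $K$* if the shorter arc between any two of its points has length at most $K$ times their distance. Let such a curve bound a domain containing $B(0,1/2)$ and contained in $B(0,1)$. The theorem says that for each $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $K$, such that every boundary set of harmonic measure less than $\delta'$ at $0$ has length less than $\delta$.

The boundary of $\Omega$ is chord-arc with an absolute constant. This is because each box has perimeter comparable to its base, and two nonoverlapping dyadic arcs either touch or are separated by at least the length of the shorter.

**THEOREM 2.** (Convergence). *Under* H₁–H₄, *$p_n(t)\to f(t)$ for $m$-almost every $t$ in*

$$\Sigma=(\mathbb T\setminus A)\cup\{t\in A:\ v(t)<f(t)<u(t)\}.$$

*Proof.* We first treat the powers of two. Let $y\in\Omega$ be admissible for $N$, and hence for every larger power of two $n$. By (2.5) and (2.8), at $y$

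$$E_n-E_{2n}=\Gamma_{n,4n}-\Gamma_{2n,4n}+4\operatorname{Re}(y^{2n}U_{n,2n}V_{4n})\leqslant\Gamma_{n,4n}+Ce^{-2n\rho(y)}\Gamma_{n,2n}^{1/2}.$$

Summing over $n=N,2N,4N,\dots$ and using $S(y)\leqslant s_0$ gives

$$E_N(y)\leqslant E_\infty(y)+Cs_0^{1/2}.\tag{2.21}$$

Let $\mathcal I$ be the family of maximal bad arcs satisfying (B3) but not (B1). Suppose that Brownian motion first leaves $\Omega$ through the inner circular side of the box over some $I\in\mathcal I$. The last point $z_j$ before this exit has $j<J$, and lies within a bounded hyperbolic distance of $z_I$. Take $n$ as in (B3), and the power of two $N$ with $N\leqslant n<2N$. Since $Nm(I)\geqslant1/2$, the corresponding $y_j$ is within hyperbolic distance $C_M$ of $z_I$.

If the conclusion of Lemma 7 holds for this $N$, then (2.21) and the failure of (B1) give

$$E_n(z_I)\leqslant C_M\big(E_N(y_j)+\Delta_{Nn}(y_j)\big)\leqslant C_M\eta^2+Cs_0^{1/5}<\eta.$$

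This contradicts (B3). So these sides have total harmonic measure in $\Omega$ at most

$$C\sum_N(e_N+1/N)\leqslant C\big(S(0)+1/N_0\big).$$

By Lavrentiev's theorem, $\sum_{I\in\mathcal I}m(I)\to0$ as $N_0\to\infty$. By the maximal theorem, the maximal bad arcs satisfying (B2) have total measure at most $CS(0)/s_0^2$, which also tends to zero.

Let $\Sigma'$ be the set of points lying in no arc that satisfies (B1). It does not depend on $N_0$. We have shown that almost every $t\in\Sigma'$ lies in no bad arc for some choice of $N_0$. For such $t$ and all large $n$, at $z=(1-1/n)t$ we have $E_n(z)\leqslant C_M\eta$ and $P_z|\log w|\leqslant C_M$.

By Fatou's theorem, $P_z((f-f(t))^2\sigma)\to0$ for almost every $t$. Hence $P_z((p_n-f(t))^2\sigma)\leqslant C_M\eta$ for large $n$. Lemma 1, applied to $(p_n-f(t))/\sqrt\eta$ with $r=1/n$, gives

$$\limsup_{n\to\infty}|p_n(t)-f(t)|\leqslant C_M\sqrt\eta\qquad\text{for almost every }t\in\Sigma'.$$

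Let $\rho_*\to0$ and then $\eta\to0$, along sequences. We obtain $p_n(t)\to f(t)$ at almost every point where $\Theta$ has nontangential limit zero.

Finally, for almost every $t\in\Sigma$ that limit is zero once the integer $M$ is large enough. To see this, take $w_0=w(t)$ and $f_0=f(t)$. For large $M$, the point $t$ is at a positive distance from $Z(f_0)$. The other terms of $\Theta$ tend to zero by the theorems of Lebesgue and Fatou, since $f_*(t)=f(t)$. Taking the union over $M$ completes the proof. ∎

We close with the algebraic case and with positive approximation.

**COROLLARY 1.** *Let $\sigma$ be a finite positive measure on $[-1,1]$ whose absolutely continuous part has a density $w$ with*

$$\int_{-1}^1\frac{\log w(x)}{\sqrt{1-x^2}}\,dx>-\infty.$$

*Let $A\subseteq[-1,1]$ be closed, let $v,u$ satisfy* H₄, *and let $f\in L^2(\sigma)$ be real. Then the best least-squares approximations with restricted range by algebraic polynomials of degree at most $n$ converge to $f(x)$ at Lebesgue almost every $x\in[-1,1]$ at which $x\notin A$ or $v(x)<f(x)<u(x)$.*

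*Proof.* The substitution $x=\cos\theta$ gives even data satisfying H₁–H₄. By uniqueness the trigonometric solution is even, so it is the algebraic solution. ∎

Every continuous strictly positive weight on the interval, as in [13], meets this condition.

**COROLLARY 2.** *Let $\sigma$ satisfy* H₂ *or the condition of Corollary* 1, *and let $f\in L^2(\sigma)$ be real. The best least-squares approximations of $f$ by nonnegative trigonometric, respectively algebraic, polynomials converge to $f$ Lebesgue almost everywhere on $\{f>0\}$. Those with values in $[0,1]$ converge to $f$ Lebesgue almost everywhere on $\{0<f<1\}$.*

*Proof.* Let $A$ be the whole circle or interval, $v\equiv0$, and $u\equiv+\infty$ or $u\equiv1$. ∎

The strict inequalities and the Hölder condition are both needed for the proof of Lemma 3. We do not know whether $p_n\to f_*$ almost everywhere outside $\Sigma$, or whether continuity of $v$ and $u$ would suffice. In particular, Theorem 2 gives no information on $A$ for one-sided approximation, where one bound is $f$ itself.

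## REFERENCES

1. J. W. ADAMS, FIR digital filters with least-squares stopbands subject to peak-gain constraints, *IEEE Trans. Circuits and Systems* **38** (1991), 376–388.
2. L. ALLEN AND R. C. KIRBY, Bounds-constrained polynomial approximation using the Bernstein basis, arXiv:2104.11819.
3. V. M. BADKOV, Convergence in the mean and almost everywhere of Fourier series in polynomials orthogonal on an interval, *Math. USSR-Sb.* **24** (1974), 223–256.
4. R. BESSONOV AND S. DENISOV, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, *J. Funct. Anal.* **280** (2021), 109002.
5. R. BESSONOV AND A. NICOLAU, From local to global asymptotic behaviour of orthogonal polynomials, arXiv:2606.04640.
6. L. M. BREGMAN, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. and Math. Phys.* **7** (1967), 200–217.
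7. L. CARLESON, On convergence and growth of partial sums of Fourier series, *Acta Math.* **116** (1966), 135–157.
8. Y. CHEN, D. XIU, AND X. ZHANG, On enforcing non-negativity in polynomial approximations in high dimensions, preprint.
9. S. A. DENISOV, Pointwise behavior of SU(1,1) nonlinear Fourier transform, arXiv:2605.25108.
10. J. B. GARNETT, "Bounded Analytic Functions," Academic Press, New York, 1981.
11. D. S. JERISON AND C. E. KENIG, Hardy spaces, $A_\infty$, and singular integrals on chord-arc domains, *Math. Scand.* **50** (1982), 221–247.
12. M. LACEY AND C. THIELE, A proof of boundedness of the Carleson operator, *Math. Res. Lett.* **7** (2000), 361–370.
13. K. M. LEVASSEUR AND J. T. LEWIS, Least-squares approximation with restricted range, *J. Approx. Theory* **36** (1982), 304–316.
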